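# The Power of Direction-Projection-Permutation Tests With the DWD Direction

Claude

*Autonomous unpublished manuscript*

**Abstract.** The direction-projection-permutation (DiProPerm) test compares two high-dimensional samples through their projections on a trained direction. Its recommended direction is distance weighted discrimination (DWD), but its main consistency theorem covers only the centroid direction, with equal means and fixed sample sizes. We extend that theorem to DWD, to arbitrary means, and to total sample sizes $N$ with $N\log N=o(d)$, where $d$ is the dimension. One formula gives the asymptotic power of the resulting $t$ test in the spherical Gaussian model, and it yields sharp detection thresholds. It also shows that the DWD-$t$ test can be severely biased: its power tends to zero on an explicit range of mean shifts that standard tests detect with probability tending to one.

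**Key Words:** Distance weighted discrimination; High-dimensional low sample size; Permutation test; Power; Two-sample problem.

## 1. INTRODUCTION

In high-dimensional low sample size (HDLSS) data, a linear classifier can separate two samples even when they share one distribution. Wei, Lee, Wichers, and Marron (2016) introduced DiProPerm to decide whether such a separation is real. For testing equality of distributions, one of their recommendations is the DWD direction with the two-sample $t$-statistic. Because DWD has no closed form, their theory uses the centroid direction instead.

This article gives the theory for DWD itself, and the two directions turn out to behave differently. Take Gaussian samples of equal size with identity covariance, let $\sqrt d\ll N\ll d/\log d$, and let the squared distance between the means be $cd/N$. The centroid-$t$ test has power tending to one for every $c>0$. The power of the DWD-$t$ test tends to one if $c>12$, but to **zero** if $0<c<12$.

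### 1.1 The Setup

We observe independent samples of sizes $n_1=m\ge2$ and $n_2=n\ge2$ from $N(\mu_1,\sigma_1^2I_d)$ and $N(\mu_2,\sigma_2^2I_d)$, and test whether the two distributions agree. Write
$$N=m+n,\quad \pi_k=n_k/N,\quad h=1/m+1/n,\quad \delta=\mu_1-\mu_2,\quad \Delta=\sigma_1^2-\sigma_2^2 .$$
The tests are scale invariant, so we set $\pi_1\sigma_1^2+\pi_2\sigma_2^2=1$. All parameters may depend on $d$. Throughout we assume
$$d\to\infty,\qquad N\log N=o(d),\qquad m/n \text{ and } \sigma_1/\sigma_2 \text{ are bounded away from } 0 \text{ and } \infty. \tag{1}$$
We write $a\ll b$ for $a/b\to0$.

### 1.2 Related Work

The closest result is Theorem A.2 of Wei et al. (2016). For fixed $m,n$, equal means and fixed $\Delta\ne0$, it shows that the centroid-$t$ statistic has order $\sqrt d$ under the observed labels and order one under mixed labels. Consistency follows.

Yang et al. (2022) studied DiProPerm with the mean difference statistic. They showed that a strong shift contaminates the permutation distribution through the imbalance of each relabeling, which is the quantity $\rho$ below. Their calculations concern the centroid direction, and they treat DWD by simulation. Zhu and Shao (2021) derived the high-dimensional power of permutation tests based on interpoint distances, where no classifier is retrained.

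DWD is due to Marron, Todd, and Ahn (2007). Its asymptotic behavior as a classifier was studied by Hall, Marron, and Neeman (2005), Qiao et al. (2010), and Huang and Yang (2019). A power calculation requires in addition the fluctuations of the training projections, jointly over relabelings. We know of no earlier consistency or power theorem for DWD-$t$.

Our proofs use the duality for DWD in Marron et al. (2007) and Lam et al. (2018), and Hoeffding's (1952) device of studying two independent permutations.

### 1.3 Overview

Section 2 defines the tests. Section 3 describes the results, Section 4 compares them with those for other tests, and Section 5 concludes. Appendix A contains the formal statements and proofs, and Appendix B gives geometric intuition.

## 2. METHODOLOGY

A *labeling* $y\in\{\pm1\}^N$ puts $m$ of the pooled observations $Z_i$ in group 1 ($y_i=1$) and the rest in group 2. The observed labeling is $y_0$.

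### 2.1 Direction

Fix $q>0$. The DWD direction $w$ minimizes $\sum_i r_i^{-q}$ over $\|w\|\le1$ and $b\in\mathbb R$, subject to $r_i=y_i(w^\top Z_i+b)>0$. Standard DWD has $q=1$. The centroid direction is the difference of the group means.

### 2.2 Projection and Univariate Statistic

Let $T(y)$ be Welch's $t$-statistic of the projections $w^\top Z_i$, where $w$ is trained on $y$.

### 2.3 Permutation

The $p$-value is the fraction of labelings with $T(y)\ge T(y_0)$. The test rejects when this is at most a fixed $\alpha\in(0,1)$. It is *consistent* if its power tends to one.

## 3. THEORETICAL PROPERTIES OF THE DWD-t TEST

Theorem A.1 below treats fixed sample sizes. It gives the limit law of the DWD-$t$ statistic. Under equal means and at any attainable level, the test is consistent exactly when $\sqrt d\,|\Delta|\to\infty$.

Theorem A.2, the main result, gives the power when $N\to\infty$, for simultaneous differences in location and scale. Corollary A.1 specializes it to location alternatives. For standard DWD with $m=n$, the thresholds for consistency are as follows, where $\chi_\alpha$ is the lower $\alpha$-quantile of $\chi^2_1$.

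| Sample size | Threshold for $\Vert\delta\Vert^2$ |
|---|---|
| $1\ll N=O(d^{2/5})$ | order $d^{1/2}N^{-1/4}$ |
| $d^{2/5}\ll N\ll d^{1/2}$ | $4N/(3\chi_\alpha)$, with sharp constant |
| $d^{1/2}\ll N\ll d/\log d$ | $12d/N$, with sharp constant |

In the last two rows, the power tends to zero below the threshold whenever $\|\delta\|^2\gg d/N^{3/2}$. More data can therefore hurt. If $\|\delta\|^2=d^{0.45}$, the limiting power is one for $N\sim d^{0.3}$, zero for $N\sim d^{0.48}$, and one again for $N\sim d^{0.6}$.

Corollary A.2 treats scale alternatives. In particular, under equal means every fixed $\Delta\neq0$ is detected whenever $N\to\infty$ subject to (1).

*Remark 1.* Implementations of DWD add penalized slack variables. In the units of Section 1.1, all results remain valid when the penalty is bounded away from zero, as shown after Lemma A.2. Penalties of order $1/d$ are not covered.

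## 4. COMPARISON WITH OTHER METHODS

Let $m=n\to\infty$ and $\Delta=0$. Mean tests of the type proposed by Bai and Saranadasa (1996) and Chen and Qin (2010) detect $\|\delta\|^2\gg\sqrt d/N$. Every shift at which Corollary A.1 gives limiting power zero is far above this level.

The centroid-$t$ test also detects all of those shifts. For it, Theorem A.2 has $V=1/(1+\theta)$, which decreases with the shift $\theta$. For DWD, $V$ first increases. The failure thus comes from combining DWD with studentization.

## 5. SUMMARY

We have extended the consistency theorem of Wei et al. (2016) to the direction they recommend, and strengthened it to a power formula for growing samples. DWD-$t$ retains the sensitivity to scale that they found for centroid-$t$, but it can miss large mean shifts.

Like their theorem, ours assume spherical Gaussian data. They do not cover $N$ proportional to $d$ or other univariate statistics, and they do not determine the power exactly at a sharp threshold.

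## APPENDIX A: HDLSS ASYMPTOTICS

Put $\kappa=q+1$, $t_1=\pi_2$, $t_2=-\pi_1$, and
$$K_k=\kappa(1-\pi_k)\frac{m^{1/\kappa}+n^{1/\kappa}}{n_k^{1/\kappa}}\ \text{ for DWD},\qquad K_k=0\ \text{ for the centroid}.$$
Both theorems hold for both directions. Define
$$\theta=\frac{\|\delta\|^2}{hd},\qquad \bar D=\theta+\pi_2\sigma_1^2+\pi_1\sigma_2^2,\qquad V_k=\frac{(1-\pi_k)\sigma_k^2\bar D}{(\bar D+\sigma_k^2K_k)^2},\qquad V_k^\circ=\frac{1-\pi_k}{(1+K_k)^2}.$$

**Theorem A.1.** *Let $m,n$ be fixed.*

*(a) If $\theta$ is bounded, then, with independent chi-squared variables,*
$$\frac d{T(y_0)^2}=\sum_{k=1}^2V_k\frac{\chi^2_{n_k-1}}{n_k-1}+o_P(1). \tag{A.1}$$

*(b) Let $\delta=0$. If $\sqrt d|\Delta|\to\infty$, then $T(y)=O_P(1/|\Delta|)$ for every $y\ne\pm y_0$. When $\alpha\ge(1+1\{m=n\})/\binom Nm$, the test is consistent if and only if $\sqrt d|\Delta|\to\infty$.*

For growing samples, let $V=V_1+V_2$, $V^\circ=V_1^\circ+V_2^\circ$, $\varsigma^2=2\sum_k(V_k^\circ)^2/n_k$, and
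$$\beta=\Delta\sqrt{d/N},\qquad \gamma=\theta\sqrt d/N,\qquad \eta=N^{-1/2}+\theta+|\Delta|+\beta^2+\gamma^2 .$$
For real $x$, let $H(x)=\sum_k(1-\pi_k)z_k^2$, where $(z_1,z_2)$ solves
$$(1+K_k)z_k+\theta(\pi_1K_1z_1+\pi_2K_2z_2)=\beta t_k+\gamma x,\qquad k=1,2. \tag{A.2}$$
Let $\Gamma$ be the lower $\alpha$-quantile of $\varsigma\xi+H(W)+V^\circ-V$, for independent standard normal $\xi$ and $W$. Let $\Phi$ be the standard normal distribution function.

**Theorem A.2.** *Let $N\to\infty$.*

*(a) If $\eta\to\infty$, the test is consistent.*

*(b) If $\eta$ is bounded, then for every fixed $t>0$,*
$$\Phi\Big(\frac{\Gamma-t\eta}{\varsigma}\Big)-o(1)\ \le\ \mathrm{Power}\ \le\ \Phi\Big(\frac{\Gamma+t\eta}{\varsigma}\Big)+o(1).$$

Thus for local alternatives, meaning $\eta=O(N^{-1/2})$, the power is $\Phi(\Gamma/\varsigma)+o(1)$ and stays away from 0 and 1. For bounded $\eta\gg N^{-1/2}$, it tends to one if $\liminf\Gamma/\eta>0$ and to zero if $\limsup\Gamma/\eta<0$.

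**Corollary A.1.** *Consider DWD with $m=n\to\infty$ and $\Delta=0$. If $N=O(d^{2/5})$, the test is consistent if and only if $\|\delta\|^2\gg d^{1/2}N^{-1/4}$. For larger $N$, put*
$$\delta_*^2=\frac{4qN}{(q+2)\chi_\alpha}\ \text{ if } d^{2/5}\ll N\ll d^{1/2},\qquad \delta_*^2=\frac{4q(q+2)d}{N}\ \text{ if } N\gg d^{1/2}.$$
*The test is consistent if $\liminf\|\delta\|/\delta_*>1$. If $\limsup\|\delta\|/\delta_*<1$, its power is at most $\alpha+o(1)$, and tends to zero when also $\|\delta\|^2\gg d/N^{3/2}$.*

**Corollary A.2.** *Consider DWD with $N\to\infty$ and $\delta=0$. The test is consistent if $|\Delta|\gg N^{1/4}d^{-1/2}+N/d$. This condition is necessary when $N=O(d^{2/3})$. For $N\gg d^{2/3}$ the term $N/d$ cannot in general be dropped: if $q=1$, $n=4m$ and $\Delta=-\lambda N/d$ for a small constant $\lambda>0$, the power tends to zero.*

### Notation and standard facts

The letters $c,C$ denote positive constants, and "whp" means with probability tending to one. It suffices to argue along subsequences, so we assume that $N$, $\theta$ and $\eta$ have limits in $[0,\infty]$. Put $\epsilon=\sqrt{N/d}$. For $x\in\mathbb R^N$ let $\|x\|_*=\sqrt N\max_i|x_i|$, so that $\|x\|\le\|x\|_*$. Matrix norms are operator norms.

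Given a labeling, we use the following objects:

- $x_{[k]}$ is $x$ with its entries outside group $k$ set to zero.
- $P$ subtracts group means, and $K$ multiplies group $k$ by $K_k$.
- $e$ is the unit vector equal to $\sqrt h\,t_k$ on group $k$. Thus $\mathbf 1^\perp=\mathrm{span}(e)\oplus\mathrm{ran}\,P$.
- $s$ is the vector $e$ of the observed labeling, $\rho=e^\top s$, and $\tilde s=Ps$.

After translation, rotation and division by $\sqrt d$, the $N\times d$ data matrix is
$$Z=\Lambda g+\sqrt\theta\,s\,(1,0,\dots,0).$$
Here $g$ has independent $N(0,1/d)$ entries, and $\Lambda$ is the positive diagonal matrix with $\Lambda^2=I+\Delta S$, where $S=h^{-1/2}\mathrm{diag}(s)$.

Let $g_1$ be the first column of $g$. Put $G=ZZ^\top$, $G^\circ=gg^\top$, $G_-=G^\circ-g_1g_1^\top$ and $\bar G=\Lambda^2+\theta ss^\top$. Then
$$G=\bar G+\Lambda(G^\circ-I)\Lambda+\sqrt\theta\,(sg_1^\top\Lambda+\Lambda g_1s^\top),\qquad P\bar Ge=\sum_k(\Delta t_k+\theta\rho)\tilde s_{[k]} . \tag{A.3}$$

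We use three standard facts.

**(F1)** All singular values of $g$ are within $(\sqrt N+t)/\sqrt d$ of 1 with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek 2001). Hence $\|G^\circ-I\|=O_P(\epsilon)$, and it is at most $C\epsilon$ whp if $N\to\infty$. The event $\Omega=\{\|G_--I\|\le1/2\}$ holds whp. On it, $G\succeq\Lambda G_-\Lambda\succeq cI$ for every $\theta$.

**(F2)** A real function that is $l$-Lipschitz on a set of matrices has an $l$-Lipschitz extension $\varphi$ to all matrices. Moreover, $\Pr(|\varphi(g)-\mathbb E\varphi(g)|>t)\le2e^{-dt^2/(2l^2)}$ (Boucheron, Lugosi, and Massart 2013, Theorem 5.6).

**(F3)** Let the entries of $s$ be permuted uniformly at random, with $N\to\infty$. For a fixed vector $x$ and a fixed $N\times N$ matrix $M$,
$$\mathbb E(x^\top s)^2\le\|x\|^2/(N-1),\qquad \|Ms\|_*=O_P(\|M\|\sqrt{\log N}).$$
For the second bound, write $s_i=\sqrt h(B_i-\pi_1)$, with independent Bernoulli$(\pi_1)$ variables conditioned to sum to $m$. That event has probability at least $1/(N+1)$, so Hoeffding's inequality and a union bound apply. The hypergeometric limit theorems also give $\sqrt N\rho\Rightarrow N(0,1)$ and $\|\tilde s_{[k]}\|^2=\pi_k+o_P(1)$.

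Both directions are positive multiples of $Z^\top a$, where $a=e+u$ and $u\in\mathrm{ran}\,P$. For the centroid $u=0$, and for DWD this is part of Lemma A.1. Put $D=e^\top Ga$ and $v=PGa/D$. The definition of Welch's statistic gives
$$T^{-2}=Q(v):=\sum_k\frac{1-\pi_k}{n_k-1}\|v_{[k]}\|^2,\qquad Dv=PGe+PGPu. \tag{A.4}$$
Note that $dQ(x)\asymp\|x\|^2/\epsilon^2$. We also write $Q(\cdot,\cdot)$ for the associated bilinear form.

### Lemmas

The first three lemmas take the place of a closed form for DWD. Define
$$L(a)=\frac{\kappa}{qN}\sum_i(\sqrt N|a_i|)^{q/\kappa},\qquad f(a)_i=\frac{y_i}{\sqrt N}(\sqrt N|a_i|)^{-1/\kappa},\qquad \Psi(u)=\frac{Pf(e+u)}{e^\top f(e+u)} .$$
Where all $y_ia_i>0$, the function $L$ is concave with gradient $f$. For positive definite $G$, let $\hat a$ minimize $\frac12a^\top Ga-L(a)$ on the cone $\{a:\mathbf 1^\top a=0,\ y_ia_i\ge0\}$.

**Lemma A.1.** *For DWD, $a=\hat a/e^\top\hat a$, $D>0$ and $v=\Psi(u)$. On $\mathrm{ran}\,P$ we have $\Psi(0)=0$ and $\Psi'(0)=-K^{-1}$. If $\|u\|_*,\|u'\|_*\le\tau$ and $\tau$ is small enough, then $\|\Psi'(u)-\Psi'(u')\|\le C\|u-u'\|_*$, and the values $v=\Psi(u)$, $v'=\Psi(u')$ satisfy*
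$$u'-u=-K(v'-v)+O(\tau\|v'-v\|). \tag{A.5}$$
*If $G\succeq cI$, then*
$$\|u\|\le C\|PGe\|. \tag{A.6}$$

For the centroid, (A.5) and (A.6) hold trivially.

*Proof.* The objective is strictly convex and coercive, so $\hat a$ exists and is unique. If some $\hat a_i=0$, moving to $\hat a+te$ raises $L$ by at least a multiple of $t^{q/\kappa}$ and changes the quadratic term by $O(t)$. This is impossible, so $G\hat a+b\mathbf 1=f(\hat a)$ for some $b$.

The hyperplane $(Z^\top\hat a,b)$ therefore has positive margins $r_i$, with $\hat a_i\propto y_ir_i^{-\kappa}$ and $\sum\hat a_i=0$. After normalization these are the optimality conditions for DWD. The optimal margins are unique by strict convexity. Applying $P$ and $e^\top$, and using the homogeneity of $f$, gives $D>0$ and $v=\Psi(u)$.

We have $\Psi'(u)=\{P-\Psi(u)e^\top\}f'(a)/e^\top f(a)$. The matrix $f'(a)$ is diagonal, and its entries are smooth functions of $\sqrt N|a_i|$, which lies in $[c,C]$ when $\|u\|_*$ is small. This gives the Lipschitz bound. The vector $f(e)$ is constant on groups, with absolute value proportional to $n_k^{1/\kappa}$, and $f'(e)_{ii}=-f(e)_i/(\kappa e_i)$. This gives $\Psi(0)$ and $\Psi'(0)$. Integrating along a segment gives (A.5).

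Finally, concavity gives $u^\top\{f(e+u)-f(e)\}\le0$, so $u^\top v\le0$. By (A.4), $u^\top Gu\le-u^\top PGe$, which proves (A.6). ∎

To use (A.5) we must control every coordinate of $u$. A *cell* is a nonempty intersection of a group with one of the two original samples. When $N$ is bounded, we take the cells to be single observations instead.

**Lemma A.2.** *Suppose all cells have at least $cN$ elements. Suppose also that $\theta$ is bounded, or that $N\to\infty$ and $\rho\to0$. Then whp*
$$\|u\|_*\le C,\qquad \|u\|_*\le C\|u\|+o_P(1),\qquad \|u\|\le C\|v\|.$$

*Proof.* Only DWD needs an argument. On $\Omega$, Jensen's inequality gives
$$c\|\hat a\|^2\le\|Z^\top\hat a\|^2=\hat a^\top f(\hat a)\le\|\hat a\|^{q/\kappa},$$
so $\|\hat a\|$ and $\|Z^\top\hat a\|$ are bounded.

*Step 1: the weights are nearly constant on cells.* Take $g,g'\in\Omega$, and put $x=\hat a-\hat a'$ and $J=Z-Z'$. Concavity of $L$ gives $x^\top(G\hat a-G'\hat a')\le0$, that is,
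$$\|Z^\top x\|^2\le-x^\top ZJ^\top\hat a'-x^\top JZ'^\top\hat a'\le C\|J\|\,\|Z^\top x\|.$$
Thus $\hat a$ is $C$-Lipschitz in $g$ on $\Omega$, uniformly in $\theta$.

If $i,j$ share a cell, exchanging rows $i,j$ of $g$ preserves $\Omega$ and reverses the sign of $\hat a_i-\hat a_j$. Extend this difference by (F2) and antisymmetrize the extension, so that its mean is zero. A union bound over all such pairs gives
$$\max|\hat a_i-\hat a_j|=O_P(\sqrt{\log N/d})=o_P(N^{-1/2}).$$

*Step 2: normalization.* Let $\tilde a=e$ if $\theta$ is bounded. Otherwise let $\tilde a=e-\rho\tilde s/\|\tilde s\|^2$, which is orthogonal to $s$ and eventually lies in the cone. In both cases $L(\tilde a)\ge c$ and $\tilde a^\top G\tilde a\le C$ whp.

Comparing $\hat a$ with a small multiple of $\tilde a$ shows that $L(\hat a)\ge c$. By Jensen's inequality, $e^\top\hat a\ge c$. Hence the largest oscillation $\nu$ of $p_i=\sqrt N|a_i|$ over a cell is $o_P(1)$.

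*Step 3: the bounds.* The group means of $p_i$ lie in $[c,C]$, and $\sqrt N|u_i|$ is the distance from $p_i$ to its group mean. Since cells have at least $cN$ elements, $\max p_i\le C$ and $\|u\|_*\le C\|u\|+\nu$. This proves the first two claims, and also the third unless $\|v\|$ is below a small constant. Assume that it is.

Let $\phi_i=p_i^{-1/\kappa}\ge c$, with group means $\bar\phi_k$, and let $\bar\phi=\max_k\bar\phi_k$. Each cell has a representative with $\sqrt N|v_i|\le C\|v\|$. Since $v=\Psi(u)$, a representative in group $k$ satisfies $|\phi_i-\bar\phi_k|\le C\bar\phi\|v\|$.

In the group attaining $\bar\phi$, all representatives therefore have $\phi_i\ge\bar\phi/2$. One of them has $p_i\ge c$, so $\bar\phi\le C$. It follows that the values $p_i$ of the representatives in either group differ by at most $C\|v\|$. Hence $\|u\|_*\le C\|v\|+2\nu$ is small, and (A.5) with $u'=0$ gives the third claim. ∎

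If $\theta$ is bounded, Lemma A.2 and (A.4) give $\|PGe\|\le C\|v\|$ whp. By (A.3),
$$\|v\|\ge c\|P\bar Ge\|-O_P(\epsilon). \tag{A.7}$$

Step 1 also gives $\|\hat a\|_*\le C$ whp, for any $\theta$. All margins in the original units are then at least $c\sqrt{d/N}\to\infty$. The slack variables are inactive once the penalty exceeds $\max_i qr_i^{-\kappa}$, which proves Remark 1.

**Lemma A.3.** *For one labeling, let $(a,u,v,D)$ and $(a',u',v',D')$ correspond to positive definite matrices $G$ and $G'$. Put $x=u'-u$ and $r=(P-ve^\top)(G'-G)a$. Then*
$$D'(v'-v)-(P-ve^\top)G'x=r. \tag{A.8}$$
*If $\|G-I\|$, $\|G'-I\|$, $\|u\|_*$ and $\|u'\|_*$ are at most a small $\tau$, then*
$$v'-v=(I+K)^{-1}r+O(\tau\|r\|),\qquad \|x\|\le C\|r\|.$$

*Proof.* Subtract the identities $Dv=PGa$ and $D=e^\top Ga$ from their primed versions to get (A.8). Under the hypothesis, $D'=1+O(\tau)$ and $\|v\|=O(\tau)$. Substituting (A.5) gives $(I+K)(v'-v)=r+O(\tau\|v'-v\|)$, and both claims follow. ∎

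A superscript $\circ$ marks quantities computed from the null matrix $G^\circ$. Put
$$\ell=(I+K)^{-1}PG^\circ e,\qquad \xi(y)=\{dQ(\ell)-V^\circ\}/\varsigma .$$
The error from replacing $v^\circ$ by $\ell$ in the statistic need not be $o(N^{-1/2})$. The next lemma shows that, to this accuracy, it is a constant common to all labelings.

**Lemma A.4.** *Let $N\to\infty$. There are constants $c_d\to0$ such that, for any labeling independent of $g$, $v^\circ=\ell+o_P(\epsilon)$ and*
$$dQ(v^\circ)=c_d+V^\circ+\varsigma\xi(y)+o_P(N^{-1/2}),\qquad \xi(y)\Rightarrow N(0,1).$$
*For two independent uniform labelings, $(\xi(y_1),\xi(y_2),\sqrt N\rho_1,\sqrt N\rho_2)\Rightarrow N(0,I_4)$.*

*Proof.* By (F1), (A.6) and Lemma A.2, there is a deterministic $\tau\to0$ with $\tau\gg\epsilon$ such that $\{\|G^\circ-I\|\le C\epsilon,\ \|u^\circ\|_*\le\tau\}$ holds whp. On this set $\|u^\circ\|+\|v^\circ\|+\|\ell\|\le C\epsilon$.

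For two points $g,g'$ of the set, the difference $E$ of the Gram matrices satisfies $\|E\|\le C\|g-g'\|$. Lemma A.3 applies with $r=PEe+O(\epsilon\|E\|)$. Hence $v^\circ-\ell$ is $C\tau$-Lipschitz and $v^\circ+\ell$ is $C$-Lipschitz. Comparison with the matrix $I$, for which $u=v=0$, gives $\|v^\circ-\ell\|\le C\tau\epsilon$.

Therefore $dQ(v^\circ)-dQ(\ell)=dQ(v^\circ-\ell,v^\circ+\ell)$ is bounded by $C\tau$ and is $(C\tau/\epsilon)$-Lipschitz on the set. Extend it with the same bounds, and let $c_d$ be the mean of the extension. By (F2), it equals $c_d+O_P(\tau/\sqrt N)$. The rows of $g$ are exchangeable, so one $c_d$ serves for all labelings.

Now condition on two labelings with $e_1^\top e_2\to0$. For independent uniform labelings this holds in probability, by (F3). Let $\Pi$ subtract means within the four intersections of their groups. It commutes with $P$, $K$ and the group restrictions of both labelings. Since $I-\Pi$ has rank at most four, $dQ(\ell_j)=dQ(\Pi\ell_j)+O_P(1/N)$.

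The matrix $\Pi g$ is independent of $(g^\top e_1,g^\top e_2)$. Given these two vectors, $\sqrt d\,\Pi G^\circ e_j$ can be written as $\Pi\zeta_j$. The pairs $(\zeta_{1i},\zeta_{2i})$ are iid centered normal, with variances $1+O_P(d^{-1/2})$ and covariance $o_P(1)$. Thus
$$dQ(\ell_j)=\sum_k\frac{V_k^\circ}{n_k}\sum_{i\in\text{group }k\text{ of }y_j}\zeta_{ji}^2+O_P(1/N).$$
Since $d^{-1/2}=o(\varsigma)$, Lyapunov's theorem gives independent standard normal limits for $\xi(y_1)$ and $\xi(y_2)$, conditionally on the labelings. Combining this with (F3) completes the proof. ∎

**Lemma A.5.** *Consider the observed labeling.*

*(i) If $\theta$ is bounded, (A.1) holds whether or not $N$ is bounded.*

*(ii) If $\theta\to\infty$, then $d/T(y_0)^2\to0$ in probability.*

*(iii) If $N\to\infty$ and $\eta$ is bounded, then $d/T(y_0)^2$ has the law of $c_d+V+\varsigma\xi(y_0)+o_P(\eta)$.*

*Proof.* Here $e=s$, and $PZ=\Lambda Pg$ is independent of $Z^\top e$. With $R=\|Z^\top e\|$ and a standard normal vector $\zeta$,
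$$PGe=d^{-1/2}R\Lambda P\zeta,\qquad R^2=\bar D+O_P\big(\sqrt{(1+\theta)/d}\big),\qquad PGP=\Lambda^2P+O_P(\epsilon).$$
By (A.6) and (A.4), $\|u\|=O_P(\epsilon R)$, $D=R^2\{1+O_P(\epsilon^2)\}$ and $\|v\|=O_P(\epsilon/R)$. This proves (ii).

For bounded $\theta$, Lemma A.2 gives $\|u\|_*=o_P(1)$, so $u=-Kv+o_P(\epsilon)$. Then (A.4) becomes $(\bar DI+\Lambda^2K)v=PGe+o_P(\epsilon)$. This proves (i), and also (iii) unless $\eta\to0$.

Let $\eta\to0$. Take a copy $R'$ of $R$ independent of $g$, and put
$$\lambda=R'/\|g^\top e\|,\qquad A=\Lambda P+\lambda ee^\top+\mathbf 1\mathbf 1^\top/N,\qquad G'=AG^\circ A .$$
By rotation invariance of $Pg$, the triple $(e^\top G'e,PG'e,PG'P)$ has the same law as the corresponding triple for $G$. This triple determines $(u,v)$, so we may work with $G'$.

We have $\lambda^2=\bar D+O_P(d^{-1/2})$ and $\|A-I\|=O_P(\eta)$. For $E=G'-G^\circ$,
$$PEe=(\lambda\Lambda-I)(I+K)\ell,\qquad PEu^\circ=-(\Lambda^2-I)K\ell+o_P(\epsilon\eta),\qquad e^\top Ea^\circ=\lambda^2-1+o_P(\eta).$$
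Lemma A.3 gives $v'-v^\circ=\sum_kb_k\ell_{[k]}+o_P(\epsilon\eta)$, where
$$b_k=\lambda\sigma_k-1-\frac{\lambda^2-1+(\sigma_k^2-1)K_k}{1+K_k}.$$
Since $dQ(\ell_{[k]})=V_k^\circ+o_P(1)$, we get $dQ(v')-dQ(v^\circ)=2\sum_kb_kV_k^\circ+o_P(\eta)$. A Taylor expansion gives $V_k=V_k^\circ(1+2b_k)+o_P(\eta)$. Now apply Lemma A.4. ∎

**Lemma A.6.** *Let $N\to\infty$, let $y$ be a uniform labeling, and put $W=\sqrt N\rho$.*

*(i) If $\theta$ is bounded and $|\beta|+\gamma\to\infty$, then $d/T(y)^2\to\infty$ in probability.*

*(ii) If $\theta\to\infty$, then $d/T(y)^2\ge c$ whp.*

*(iii) If $\eta$ is bounded, then $d/T(y)^2=c_d+V^\circ+\varsigma\xi(y)+H(W)+o_P(\eta)$.*

*Proof.* After reordering rows, we may regard $y$ as fixed and $s$ as uniformly permuted, independently of $g$. The hypotheses of Lemma A.2 hold in probability. By (A.3),
$$P\bar Ge=\epsilon\sum_k(\beta t_k+\gamma W)\tilde s_{[k]}. \tag{A.9}$$

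(i) Since $t_1-t_2=1$, the norm of (A.9) is at least $c\epsilon(|\beta|+\gamma|W|)$ whp. Apply (A.7).

(ii) Write $G=\Lambda G_-\Lambda+\omega\omega^\top$, where $\omega=\sqrt\theta s+\Lambda g_1$. Then $|e^\top\omega|/\|P\omega\|=o_P(1)$. We may assume $\|v\|\le1$. As $\|a\|\le C$,
$$|\omega^\top a|\,\|P\omega\|\le D+C,\qquad D\le C+|e^\top\omega|\,|\omega^\top a|,$$
so $D\le C$ whp.

Let $P'$ project onto $\mathrm{ran}\,P\cap\omega^\perp$, which has dimension at least $N-3$. Applying $P'$ to (A.4) and using Lemma A.2 gives $\|P'\Lambda G_-\Lambda e\|\le C\|v\|$.

Given $s$, $g_1$ and $g^\top\Lambda e$, the vector $G_-\Lambda e$ is Gaussian. Its covariance is $d^{-1}e^\top\Lambda G_-\Lambda e$ times a projection of rank $N-1$. So whp the conditional law of $\|P'\Lambda G_-\Lambda e\|^2$ stochastically dominates $(c/d)\chi^2_{N-4}$. Hence $\|v\|\ge c\epsilon$ whp.

(iii) Here $\Delta=\epsilon\beta\to0$, and (A.3) gives
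$$PGe=PG^\circ e+P\bar Ge+o_P(\epsilon)=O_P(\epsilon),\qquad PGP=P+\theta\tilde s\tilde s^\top+o_P(1).$$
Thus $\|u\|=O_P(\epsilon)$, $\|u\|_*=o_P(1)$ and $D=1+o_P(1)$. By (A.4) and (A.5),
$$(I+K+\theta\tilde s\tilde s^\top K)v=PG^\circ e+P\bar Ge+o_P(\epsilon).$$
The operator on the left has a bounded inverse, because its Sherman–Morrison denominator is at least one. By (F3), $\ell^\top\tilde s_{[k]}=o_P(\epsilon)$. Therefore
$$v=\ell+\epsilon\sum_kz_k\tilde s_{[k]}+o_P(\epsilon),$$
where $(z_1,z_2)$ solves (A.2) at $x=W$. It follows that $dQ(v)=V^\circ+H(W)+o_P(1)$. This proves (iii) unless $\eta\to0$.

Now let $\eta\to0$. We show that $v-v^\circ$ is essentially linear in the random vector $s$, and hence nearly orthogonal to $v^\circ$.

*Step 1: the perturbation.* Both $\Delta$ and $\theta\rho$ are $O_P(\epsilon\sqrt\eta)$. The matrix
$$E=G-G^\circ=\tfrac\Delta2(SG^\circ+G^\circ S)+\theta ss^\top+\sqrt\theta(sg_1^\top\Lambda+\Lambda g_1s^\top)+O_P(\Delta^2)$$
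has norm $o_P(\sqrt\eta)$.

By (F3), $s^\top u^\circ=O_P(\epsilon N^{-1/2})$. The columns of $g$ are exchangeable given $G^\circ$, so $\mathbb E\{(g_1^\top a^\circ)^2\mid G^\circ\}=a^{\circ\top}G^\circ a^\circ/d$. Thus $g_1^\top\Lambda a^\circ=O_P(\epsilon N^{-1/2}+\epsilon|\Delta|)$. Consequently, in Lemma A.3 for the pair $(G^\circ,G)$, we have $r=r_0+o_P(\epsilon\eta)$, where
$$r_0=(P-v^\circ e^\top)\big\{\tfrac\Delta2(SG^\circ a^\circ+G^\circ Sa^\circ)+\theta\rho s\big\}=P\bar Ge+o_P(\epsilon\sqrt\eta).$$

We have $\|a^\circ\|_*=O_P(1)$ and $\|v^\circ\|_*=O_P(1)$. For DWD the latter follows from $v^\circ=\Psi(u^\circ)$, and for the centroid from the Gaussian representation in Lemma A.5. Also, $G^\circ a^\circ$ is $D^\circ(e+v^\circ)$ plus a constant vector of norm $O_P(1)$, so $\|G^\circ a^\circ\|_*=O_P(1)$.

Since $Sx=h^{-1/2}\mathrm{diag}(x)s$, we can write $r_0=(\Delta M_1+\theta\rho M_2)s$. The matrices $M_j$ depend only on $g$ and have norm $O_P(1)$. For any other such matrix $M$, (F3) and (1) give
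$$\|Mr_0\|=O_P(\epsilon\sqrt\eta),\qquad \|Mr_0\|_*=o_P(\sqrt\eta),\qquad dQ(v^\circ,Mr_0)=O_P(\sqrt{\eta/N})=o_P(\eta). \tag{A.10}$$

*Step 2: linearization at the null solution.* We claim that, for some such $M$ acting on $\mathrm{ran}\,P$,
$$v-v^\circ=Mr_0+o_P(\epsilon\eta),\qquad M=(I+K)^{-1}+o_P(1). \tag{A.11}$$
By Lemma A.3, both $x=u-u^\circ$ and $v-v^\circ$ are $O_P(\epsilon\sqrt\eta)$. Hence $D-D^\circ=o_P(\sqrt\eta)$, and (A.8) yields
$$D^\circ(v-v^\circ)-(P-v^\circ e^\top)G^\circ x=r_0+o_P(\epsilon\eta).$$
For the centroid, take $M=I/D^\circ$. For DWD, define on $\mathrm{ran}\,P$
$$\mathcal L=D^\circ\Psi'(u^\circ)-(P-v^\circ e^\top)G^\circ=-(K^{-1}+I)+o_P(1),\qquad x_0=\mathcal L^{-1}r_0 .$$
Expand $\Psi$ from $u^\circ$ to $u^\circ+x_0$, and then from there to $u$. Lemma A.1 and (A.10) give
$$v-v^\circ-\Psi'(u^\circ)x=O(\|x_0\|_*\|x_0\|)+o_P(\|x-x_0\|)=o_P(\epsilon\eta+\|x-x_0\|).$$
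Thus $\mathcal L(x-x_0)=o_P(\epsilon\eta+\|x-x_0\|)$, and so $x-x_0=o_P(\epsilon\eta)$. This proves (A.11) with $M=\Psi'(u^\circ)\mathcal L^{-1}$.

*Step 3: the statistic.* By (A.9)–(A.11),
$$dQ(v)=dQ(v^\circ)+\sum_k(1-\pi_k)\frac{(\beta t_k+\gamma W)^2}{(1+K_k)^2}+o_P(\eta).$$
Since $\theta\to0$, the sum is $H(W)+o_P(\eta)$. Lemma A.4 completes the proof. ∎

### Proofs of the theorems and corollaries

*Proof of Theorem A.1.* Part (a) is Lemma A.5(i).

For (b), if $y\ne\pm y_0$ then $\|\tilde s\|^2=1-\rho^2>0$. So (A.3) and (A.7) give $\|v\|\ge c|\Delta|-O_P(d^{-1/2})$, and $T(y)=O_P(1/|\Delta|)=o_P(\sqrt d)$. By (a), the $p$-value equals $(1+1\{m=n\})/\binom Nm$ whp.

Conversely, the Kullback–Leibler divergence from the null model with unit variances to the alternative is $O(Nd\Delta^2)$. If this is bounded along a subsequence, no level $\alpha$ test is consistent. ∎

*Proof of Theorem A.2.* (a) Either $\theta\to\infty$, or $\theta$ is bounded and $|\beta|+\gamma\to\infty$. In both cases, Lemmas A.5 and A.6 give $\Pr\{T(y)\ge T(y_0)\}\to0$ for a uniform $y$. This probability is the expected $p$-value.

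(b) The polynomial $\{\varsigma\xi+H(W)\}/\eta$ in $(\xi,W)$ has bounded coefficients. Pass to a subsequence on which they converge, and call the limiting random variable $U$. Its support is an interval or a point, so it has a unique $\alpha$-quantile $u_\alpha$. Also $(\Gamma+V-V^\circ)/\eta\to u_\alpha$.

Put $U(y)=\{d/T(y)^2-c_d-V^\circ\}/\eta$. By Lemmas A.4 and A.6, its values at two independent uniform labelings converge jointly to independent copies of $U$. At each continuity point, the permutation distribution function of $U(y)$ therefore has mean tending to the distribution function of $U$, and variance tending to zero.

Hence, for fixed $t>0$, whp the test rejects if $U(y_0)<u_\alpha-t/2$ and accepts if $U(y_0)>u_\alpha+t/2$. By Lemma A.5(iii), $U(y_0)$ has the law of $\{V-V^\circ+\varsigma\xi(y_0)\}/\eta+o_P(1)$. The distribution function of $\xi(y_0)$ converges uniformly to $\Phi$, and both inequalities follow. ∎

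*Proof of Corollary A.1.* Here $K_1=K_2=\kappa$, $\theta=N\|\delta\|^2/(4d)$, $\gamma=\|\delta\|^2/(4\sqrt d)$, and $\gamma^2/\theta=\|\delta\|^2/(4N)$. Direct calculation gives
$$V-V^\circ=\frac{\theta\{q(q+2)-\theta\}}{(q+2)^2(q+2+\theta)^2},\qquad H(x)=\frac{\gamma^2x^2}{(q+2+\kappa\theta)^2}.$$
Each hypothesis under which we claim inconsistency makes $\eta$ bounded. By Theorem A.2(a), we may therefore assume throughout that $\eta$ is bounded. If $\eta\gg N^{-1/2}$, then
$$\Gamma=\frac{\chi_\alpha\gamma^2}{(q+2+\kappa\theta)^2}-(V-V^\circ)+o(\eta).$$

Let $N=O(d^{2/5})$. If $\|\delta\|^2=O(d^{1/2}N^{-1/4})$ along a subsequence, the alternative is local there, so the test is not consistent. If $\|\delta\|^2\gg d^{1/2}N^{-1/4}$, then $\gamma^2\gg\theta+N^{-1/2}$ and $\Gamma\ge c\eta$.

Let $N\gg d^{2/5}$. Suppose first that $\theta\sqrt N\to\infty$, which means $\|\delta\|^2\gg d/N^{3/2}$ and is automatic above $\delta_*$.

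- If $N\ll\sqrt d$, then $\theta=\gamma N/\sqrt d\to0$. So $(q+2)^2\Gamma=\chi_\alpha\gamma^2-q\theta/(q+2)+o(\eta)$.
- If $N\gg\sqrt d$, then $\gamma^2=o(\theta)$. So $\Gamma=-(V-V^\circ)+o(\theta)$.

In both cases, $\Gamma\ge c\eta$ if $\liminf\|\delta\|/\delta_*>1$, and $\Gamma\le-c\eta$ if $\limsup\|\delta\|/\delta_*<1$.

If instead $\theta\sqrt N$ is bounded, then $\gamma^2=O(d/N^3)=o(\varsigma)$ and eventually $V\ge V^\circ$. The alternative is local and the power is at most $\alpha+o(1)$. ∎

*Proof of Corollary A.2.* Again we may take $\eta$ bounded. Now $H$ is the constant $A_2\beta^2$, with $A_2\asymp1$. A Taylor expansion gives $V-V^\circ=A_1\Delta+O(\Delta^2)$, where
$$A_1=\pi_1\pi_2\Big\{\frac{1-K_1}{(1+K_1)^3}-\frac{1-K_2}{(1+K_2)^3}\Big\}.$$
The stated condition says that $\beta^2\gg N^{-1/2}+|\Delta|$, and then $\Gamma\ge c\eta$. If it fails and $N=O(d^{2/3})$, the alternative is local along a subsequence.

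In the last case $K_1=24/5$ and $K_2=3/5$, so $A_1<0$. Then $\eta\asymp N/d\gg N^{-1/2}$ and $\Gamma=\{A_2\lambda^2-|A_1|\lambda+o(1)\}N/d$. This is at most $-c\eta$ for small $\lambda$. ∎

## APPENDIX B: HDLSS GEOMETRY

This appendix is heuristic and is not used in the proofs. Take $m=n$ and $\Delta=0$. Along the unnormalized centroid direction, the gap between the groups is proportional to $1+\theta$. The spread within groups is proportional to $\sqrt{1+\theta}$.

DWD gives extra weight to points near the hyperplane. The noise vectors are nearly orthogonal, so the extra weight on a point mainly moves that point's own projection. This feedback divides the spread by $1+\kappa/(1+\theta)$. It is strongest under the null, where the whole margin comes from overfitting. Hence
$$\frac{T(y_0)}{\sqrt d}\approx\sqrt{1+\theta}+\frac{\kappa}{\sqrt{1+\theta}} .$$

For standard DWD this equals 3 at $\theta=0$, falls to $2\sqrt2$ at $\theta=1$, and returns to 3 at $\theta=3$. When $N\gg\sqrt d$, relabeled data behave like null data. For $0<\theta<3$, that is, for $0<\|\delta\|^2<12d/N$, the true labels thus give a smaller $t$-statistic than almost all random labels.
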